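# Variable selection for additive model without exhaustive search: a local-to-global form of Stone's lemma

Claude

*Autonomous unpublished manuscript*

An additive model with at most $k$ significant variables out of $d$ can be identified by exhaustive search when every $2k$ covariates have a joint density between $1/M$ and $M$. Guarantees for polynomial-time methods have relied on further conditions, such as partial independence, irrepresentability or restricted eigenvalues. We prove that the density condition alone suffices. It implies a stability inequality for additive functions of all $d$ covariates, with constants that are free of $d$ and polynomial in $M$, once each component is measured by a norm defined through bounded changes of measure. A single convex spline regression penalised by this norm estimates the components at the minimax rate, up to a power of $M$, and selects the significant variables consistently. For fixed $k$, density bounds on sets of $k+1$ covariates are enough. We also give designs satisfying the condition on which the population versions of independence screening, forward stepwise search and the group Lasso miss every significant variable.

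**Keywords:** additive model; compatibility condition; concurvity; convex relaxation; relative entropy; variable selection

**AMS Subject Classification:** 62G08; 62G20; 62J07

## 1. Introduction

Selecting a few variables from a large pool is both a statistical and a computational problem. Comparing all small submodels works under weak assumptions, but it is rarely feasible. Fast substitutes are plentiful, and their guarantees restrict the dependence among the covariates.

For additive models, the classical assumption is that of Stone (1985): the design density is bounded away from zero and infinity. Stone's lemma then bounds the components of an additive function in terms of their sum. On this basis Huang and Yang (2004) proved consistency of the spline BIC, and Lian (2014) and Wahl (2014) analysed subset search in high dimension. Such a search compares two submodels of size at most $k$ at a time, so it needs Stone's assumption only on sets of $2k$ covariates. We call this the *local* density condition. It allows the joint distribution of all $d$ covariates to be singular.

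Yang, Xue, and Yang (2016) pointed out that the BIC theory concerns the exhaustive search, whereas the implemented procedure is stepwise. Their CUREST method avoids the search by ranking the components of one least squares fit of the full model. It allows dependent covariates, but its theory assumes bounds on the full joint density and $d\ll\log n$. They contrast it with the nonparametric independence screening (NIS) of Fan, Feng, and Song (2011), which allows exponentially large $d$ but relies on partial independence for exact selection. This leaves a basic question. Can one fast fit replace the exhaustive search, for exponentially large $d$, under the local density condition alone?

The theory of penalised estimators does not answer it. Ravikumar, Lafferty, Liu, and Wasserman (2009) assume irrepresentability. The fast rates of Meier, van de Geer, and Bühlmann (2009), Koltchinskii and Yuan (2010) and Tan and Zhang (2019) use compatibility conditions, which involve all $d$ covariates at once. Another route is through sparse eigenvalues (Zhang and Huang 2008; Bickel, Ritov, and Tsybakov 2009; Huang, Horowitz, and Wei 2010). It needs eigenvalue bounds on sets whose size is $k$ times a multiple of their own condition number, and Stone's constants may deteriorate exponentially with that size.

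There is also reason to expect a negative answer. In linear models, a bounded condition number on sets of size $2k$ does not make $\ell_1$ minimisation succeed (Davies and Gribonval 2009). Under complexity assumptions, all polynomial-time methods pay for poor conditioning (Zhang, Wainwright, and Jordan 2014; Gao and Aragam 2025; Lin, Mirrokni, and Woodruff 2026).

We show that the answer is nevertheless positive. A density bound remains informative after the design has been reweighted, which an eigenvalue bound does not. We use this to prove a version of Stone's lemma whose hypothesis is local and whose conclusion covers all $d$ covariates (Theorem 3.1). The conclusion is false for the usual $L_2$ norm of a component. It holds for an equivalent norm that records how far the mean of the component can be moved by a bounded change of measure. Penalising by that norm gives the minimax rate (Theorem 3.2) and consistent selection (Theorem 4.1). To our knowledge, no polynomial-time method was known to achieve either under the local density condition alone. Theorem 4.2 shows that three standard methods can fail under it.

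Several ingredients are borrowed. The form of Theorem 3.1 is that of the robust null space property (Foucart and Rauhut 2013). Setting aside the largest inactive components follows Candès, Romberg, and Tao (2006). Subadditivity of entropy is used as in Impagliazzo, Moore, and Russell (2014). The functional behind our norm combines the constraints that define two risk measures, those of Rockafellar and Uryasev (2000) and Ahmadi-Javid (2012).

Section 2 sets out the model. Section 3 introduces the estimator and the main inequality, Section 4 treats selection, and Section 5 treats computation. Section 6 discusses limitations. Proofs are in the appendix.

## 2. The model

We observe $(Y_t,\mathbf X_t)$, $t=1,\dots,n$, distributed as $(Y,\mathbf X)$, where $\mathbf X=(X_1,\dots,X_d)\in[0,1]^d$ and

$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=m_0+\sum_{l=1}^d m_l(x_l).\tag{1}$$

Integrals are with respect to Lebesgue measure on $[0,1]$ or on a unit cube, and $\|h\|^2=\int h^2$. The components belong to

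$$\mathbb L=\Big\{h\in L_2[0,1]:\int h=0\Big\}.$$

The strength of the $l$th variable is $\lambda_l=\|m_l\|^2$, and the set of significant variables is $S_0=\{l:\lambda_l>0\}$. Under our assumptions, $\lambda_l$ is within a factor $M$ of $\mathsf{Var}\{m_l(X_l)\}$.

For a function $h$ on $[0,1]^d$, write

$$\|h\|_P^2=\mathsf E\,h^2(\mathbf X),\qquad \sigma^2(h)=\mathsf{Var}\{h(\mathbf X)\},\qquad \|h\|_n^2=\frac1n\sum_{t=1}^nh^2(\mathbf X_t).$$

The empirical inner product is $\langle\cdot,\cdot\rangle_n$.

## 3. Penalised spline estimation

Fix $M\ge2$ and integers $k,q$ with $1\le k<q\le\min(2k,d)$. Here $k$ bounds the number of significant variables, and $q$ is the size of the sets on which density bounds are assumed. Put

$$s=\Big\lceil\frac{q-k}2\Big\rceil,\qquad B=M^2+1,\qquad \rho=\frac{\log B}{s},\qquad \Lambda=M^{k/(q-k)}.$$

In the main case $q=2k$, one has $\Lambda=M$.

For a probability density $\nu$, let $D(\nu)=\int\nu\log\nu$. Let $\mathcal V$ be the convex set of probability densities on $[0,1]$ with $\nu\le B$ and $D(\nu)\le\rho$. For $h\in\mathbb L$, define

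$$\Gamma(h)=\sup_{\nu\in\mathcal V}\int h\nu,\qquad \Omega(h)=\|h\|+M^2\sqrt k\,\{\Gamma(h)+\Gamma(-h)\}.\tag{2}$$

The term in braces is the length of the range of the mean of $h$ as the density varies over $\mathcal V$. By Lemma A.1, $\Omega$ is a norm and $\|h\|\le\Omega(h)\le\Lambda^7\|h\|$.

Let $\mathbb G\subset\mathbb L$ be the space of splines of degree $p-1$ on $N$ equal intervals that integrate to zero. Set

$$\omega_n^2=\frac{N+\log d}n,\qquad \tau_n=c_0M^{5/2}\omega_n.$$

The estimator $(\hat m_0,\hat m_1,\dots,\hat m_d)$ is any point of $\mathbb R\times\mathbb G^d$ at which the convex criterion

$$\frac1n\sum_{t=1}^n\Big\{Y_t-g_0-\sum_{l=1}^dg_l(X_{tl})\Big\}^2+\tau_n\sum_{l=1}^d\Omega(g_l)\tag{3}$$

is within $\omega_n^2$ of its minimum.

In the following assumptions $p$, $K$ and $\sigma_0$ are fixed. The quantities $d,k,q,M$ and the distribution of the data may depend on $n$.

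(A1) The observations are independent, and $\mathsf E(e^{u\varepsilon}\mid\mathbf X)\le e^{\sigma_0^2u^2/2}$ for all real $u$.

(A2) $|S_0|\le k$, and each $m_l^{(p-1)}$ is Lipschitz continuous with constant $K$.

(A3) For every $T\subset\{1,\dots,d\}$ with $|T|\le q$, the vector $\mathbf X_T=(X_l)_{l\in T}$ has a density $f_T$ with $M^{-1}\le f_T\le M$ on $[0,1]^T$.

(A4) $N\asymp n^{1/(2p+1)}$ and $\Lambda^{C_0}kN\log^3(n)\log(d)/n\to0$, where $C_0$ is an absolute constant specified in Section A.3.

**Remark 3.1** Assumption (A3) is the only condition on the design. It follows from the bounds on the full density in Yang et al. (2016), and it is much weaker. For example, consider a stationary series on $[0,1]$ whose conditional density given the past lies between $1/c$ and $c$. Its lags satisfy (A3) with $M=c^q$ for every $d$.

**Theorem 3.1** *Suppose that* (A3) *holds. Let $h(\mathbf x)=h_0+\sum_{l=1}^dh_l(x_l)$, with $h_0\in\mathbb R$ and arbitrary $h_1,\dots,h_d\in\mathbb L$. Then, for every $S$ with $|S|\le k$,*

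$$\sum_{l\in S}\Omega(h_l)\le\Big(1-\frac1{2M^2}\Big)\sum_{l\notin S}\Omega(h_l)+\Lambda^{100}\sqrt k\,\sigma(h).\tag{4}$$

*Moreover,*

$$\Big(\sum_{l=1}^d\|h_l\|^2\Big)^{1/2}\le\sqrt{2M}\,\sigma(h)+\frac1{\sqrt k}\sum_{l=1}^d\Omega(h_l).\tag{5}$$

Inequality (4) says that the other covariates, however numerous, can imitate an additive function of $k$ covariates only at a strictly larger total norm. In particular, a representation (1) with at most $k$ non-zero components is unique, so $S_0$ is well defined.

The proof reweights the design so that each variable in $S$ has the density in $\mathcal V$ that makes the mean of its component largest. The other variables respond to this reweighting. By (A3), any $s$ of them share an entropy budget of $\log B$, so all but $s-1$ stay inside $\mathcal V$. The reweighting itself costs only a power of $\Lambda$.

**Theorem 3.2** *Suppose that* (A1)–(A4) *hold and that $c_0$ is a sufficiently large constant, depending only on $p$ and $\sigma_0$. Then*

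$$\sum_{l=1}^d\|\hat m_l-m_l\|^2=\mathcal O_P(u_n^2),\qquad u_n^2=\Lambda^{C_0}k\Big(n^{-2p/(2p+1)}+\frac{\log d}n\Big).$$

**Remark 3.2** Take $q=2k$ with $M$ bounded, and suppose $\log(d/k)\asymp\log d$. Then $u_n^2$ is the minimax rate for independent covariates (Raskutti, Wainwright, and Yu 2012; Yang and Tokdar 2015), including its dependence on a growing $k$. For fixed $k$ and $M$, any $q>k$ will do, and (A4) permits $\log d=o(n^{2p/(2p+1)}/\log^3n)$.

**Remark 3.3** No method can avoid a power of $M$. Split $[0,1]$ into $\lfloor M\rfloor$ equal cells. Let $(X_1,X_2)$ have density

$$M^{-1}+(1-M^{-1})\lfloor M\rfloor\,\mathbf 1(x_1\text{ and }x_2\text{ lie in the same cell}),$$

and let the other covariates be independent and uniform. Then (A3) holds and $\mathsf E(X_1-X_2)^2=\mathcal O(1/M)$. With standard normal noise, the samples generated by $m=x_1$ and $m=x_2$ have Kullback–Leibler divergence $\mathcal O(n/M)$.

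**Remark 3.4** Theorem 3.1 needs $q>k$. Draw $2k$ signs uniformly subject to a zero sum, and let $X_l$ be uniform on the left or right half of $[0,1]$ according to the $l$th sign. Any $k$ covariates have a density between $2^{-k}$ and $2^k$. Yet $\sum_l\operatorname{sign}(X_l-1/2)=0$, so (4) fails for every norm.

**Remark 3.5** For stationary and geometrically $\beta$-mixing data, keep every $\lceil C\log n\rceil$th observation, with $C$ large. The retained sample is within total variation $o(1)$ of an independent one. Theorems 3.2 and 4.1 therefore apply with $n$ replaced by the size of this subsample.

## 4. Selection of significant variables

Let $\hat\lambda_l=\|\hat m_l\|^2$ and $\hat S=\{l:\hat\lambda_l>a_n\}$. Write $\lambda_{\min}=\min_{l\in S_0}\lambda_l$ and $\lambda_+=\sum_l\lambda_l$.

One may also apply the CUREST rule of Yang et al. (2016) to these strengths. With $\hat\lambda_{(1)}\ge\dots\ge\hat\lambda_{(d)}$, it keeps the variable of rank $j$ when $\hat\lambda_{(j)}/(\hat\lambda_{(1)}+\dots+\hat\lambda_{(j)})$ exceeds a threshold.

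**Theorem 4.1** *Under the conditions of Theorem* 3.2, *suppose that $S_0\ne\emptyset$, $u_n^2/a_n\to0$ and $a_n\le\lambda_{\min}/10$. Then $P(\hat S=S_0)\to1$. The same holds for the CUREST rule with threshold $a_n/\lambda_+$.*

The next result shows that (A3) does not imply the conditions used in earlier work. It concerns population criteria, so the failures it describes are not caused by sampling error.

**Theorem 4.2** *For every sufficiently large $k$ and every $d\ge2k$, there is a design satisfying* (A3) *with $q=2k$ and $M=k^k$ such that the following hold for $m(\mathbf x)=\sum_{l\le k}(x_l-1/2)$.*

(i) *The NIS criterion $\mathsf{Var}\{\mathsf E(Y\mid X_l)\}$ ranks every insignificant variable above every significant one.*

(ii) *Forward selection by additive least squares enters all $d-k$ insignificant variables before any significant one.*

(iii) *For a constant $C_k$ and all $\tau\ge C_k/d$, every minimiser of the group Lasso criterion $\|m-\sum_lg_l\|_P^2+2\tau\sum_l\|g_l\|_P$ over univariate functions $g_l(x_l)$ has $g_1=\dots=g_k=0$.*

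(iv) *There is an additive $h$ with centred components such that $\sum_{l\le k}\|h_l\|_P=1$, $\sum_{l>k}\|h_l\|_P\le1/2$ and $\|h\|_P^2\le1/d$.*

By (ii), a stepwise search whose forward stage is capped at $d-k$ variables never meets a significant one. By (iv), the usual compatibility constant tends to zero as $d\to\infty$. Theorems 3.2 and 4.1 apply to these designs with constants that do not depend on $d$.

## 5. Implementation

The procedure takes the bounds $k$ and $M$ and the order $q$ as inputs.

*Step 1.* Evaluate an orthonormal basis of $\mathbb G$ at each $X_{tl}$.

*Step 2.* Minimise (3) to accuracy $\omega_n^2$.

*Step 3.* Compute the strengths $\hat\lambda_l$ and threshold them or their cumulative ratios.

**Remark 5.1** Step 2 takes polynomial time. Divide each knot interval into $L$ equal cells, and let $\bar g$ be the cellwise average of $g\in\mathbb G$. Then $\|g-\bar g\|\le C\|g\|/L$, so Lemma A.1 gives

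$$|\Gamma(g)-\Gamma(\bar g)|\le C\sqrt{B\rho}\,\|g\|/L.$$

By Jensen's inequality, $\Gamma(\bar g)$ is attained at a density that is constant on cells. It is therefore the maximum of a linear function over an explicit convex set in $\mathbb R^{NL}$.

Every minimiser of (3) satisfies $\sum_l\|g_l\|\le\|Y\|_n^2/\tau_n$, and $\Lambda,k\le n$ eventually by (A4). Thus (3) is a convex problem on a ball of polynomial radius, with polynomial Lipschitz constant, and a polynomial $L$ gives the required accuracy. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) solves it in time polynomial in $n$, $d$ and $\|Y\|_n$, with an exponent that does not depend on $k$ or $M$. Exhaustive search needs at least $\binom dk$ regressions.

**Remark 5.2** When $q=k+1$, the entropy constraint is implied by $\nu\le B$. Then $\Gamma(h)+\Gamma(-h)$ is the mean of $h$ over the fraction $1/B$ of $[0,1]$ where it is largest, minus its mean over the fraction $1/B$ where it is smallest.

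## 6. Discussion

Under Stone's density assumption, imposed only on sets of $2k$ covariates, one convex regression can take the place of the exhaustive search. No condition on the covariates as a whole is needed. The choice of norm is essential, as Theorem 4.2 shows.

The result has three limitations. First, the powers of $\Lambda$ are large and have not been optimised, so the theorems settle a question of complexity and do not prescribe practical tuning. Second, Theorem 4.1 asks for strengths above the estimation rate, whereas exhaustive search can detect weaker components (Wahl 2014). Third, (A3) is stronger than a lower bound on eigenvalues of order $2k$, which is what exhaustive search uses from it. If $M$ grows exponentially with $k$, our sample size does too.

## Appendix

### A.1. Technical lemmas

Let $\psi(u)=u\log u-u+1\ge0$, so that $D(\nu)=\int\psi(\nu)$. Since $M\ge2$ and $q\le2k$,

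$$\Lambda\ge M,\qquad B\le M^{5/2},\qquad k\rho\le5\log\Lambda.\tag{6}$$

The letter $C$ denotes constants that depend only on $p$, $K$, $\sigma_0$ and the constants in $N\asymp n^{1/(2p+1)}$.

**Lemma A.1** *The functional $\Gamma$ is sublinear on $\mathbb L$, and $0\le\Gamma(h)\le\sqrt{2B\rho}\,\|h\|$. Hence $\Omega$ is a norm with $\|h\|\le\Omega(h)\le\Lambda^7\|h\|$.*

*Proof* A supremum of linear functionals is sublinear, and $1\in\mathcal V$ gives $\Gamma\ge0$. On $(0,B]$ one has $\psi''\ge1/B$, so $\psi(u)\ge(u-1)^2/(2B)$. Thus $\|\nu-1\|^2\le2B\rho$ for $\nu\in\mathcal V$, and the Cauchy–Schwarz inequality bounds $\int h\nu=\int h(\nu-1)$. Finally, (6) gives $1+2M^2\sqrt{2Bk\rho}\le8\Lambda^{7/2}\le\Lambda^7$. ∎

The product of $k$ densities from $\mathcal V$ can have a very large $L_2$ norm. The next lemma finds a joint density of small norm with exactly the same marginals.

**Lemma A.2** *Let $\nu_1,\dots,\nu_k$ be probability densities on $[0,1]$ that are constant on the cells of a finite partition into intervals. Suppose that $\nu_l\le B$ and $\sum_lD(\nu_l)\le H$, with $H>0$. Then there is a probability density $w$ on $[0,1]^k$ with marginals $\nu_1,\dots,\nu_k$ and $\|w\|\le2Be^{18H}$.*

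*Proof* We use two elementary inequalities:

$$u\log u\le4\psi(u)\quad(u\ge2),\qquad\{(u\wedge2)-1\}^2\le4\psi(u)\quad(u\ge0).\tag{7}$$

The first holds at $u=2$, and the difference of its two sides increases from there. The second follows from $\psi''\ge1/2$ on $(0,2]$ and the monotonicity of $\psi$ on $[2,\infty)$.

Put $c_l=\mathbf 1(\nu_l>2)\log\nu_l$. Then $0\le c_l\le\log B$, and $\sum_l\int c_l\nu_l\le4H$ by (7). Let

$$\mathcal E=\Big\{\mathbf x\in[0,1]^k:\sum_lc_l(x_l)\le16H+\log B\Big\}.$$

Let $\mathcal K$ be the set of tuples $\eta=(\eta_1,\dots,\eta_k)$ of probability densities that are constant on the cells and satisfy $\eta_l\le2\nu_l$. This set is non-empty, compact, convex and finite-dimensional.

For $\eta\in\mathcal K$, let $\pi_l(x)$ be the probability of $\mathcal E$ when the $l$th coordinate equals $x$ and the others are independent with densities $\eta_j$. Under this law $\sum_{j\ne l}c_j$ has mean at most $8H$. Markov's inequality gives $1/2\le\pi_l\le1$. Define

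$$z_l=\int\frac{\nu_l}{\pi_l}\ge1,\qquad\eta_l'=\frac{\nu_l}{z_l\pi_l}\le2\nu_l.$$

The map $\eta\mapsto\eta'$ is continuous from $\mathcal K$ to itself, so Brouwer's theorem gives a fixed point $\eta$.

Let $w$ be the density $\prod_l\eta_l$ conditioned on $\mathcal E$, an event of probability at least $1/2$. The $l$th marginal of $w$ is proportional to $\eta_l\pi_l=\nu_l/z_l$, and so equals $\nu_l$.

It remains to bound $w$. The value $\pi_l(x)$ is a non-increasing function of $c_l(x)$, so it is maximal where $c_l(x)=0$. At such points $z_l\pi_l\ge1$, and hence $\eta_l\le\nu_l=\nu_l\wedge2$. At all other points $\eta_l\le2\nu_l=(\nu_l\wedge2)e^{c_l}$. The definition of $\mathcal E$ now gives

$$w\le2Be^{16H}\prod_l(\nu_l\wedge2).$$

By (7) and $\int(\nu_l\wedge2)\le1$, one has $\|\nu_l\wedge2\|^2\le1+4D(\nu_l)$. Therefore $\prod_l\|\nu_l\wedge2\|\le e^{2H}$. ∎

The next lemma bounds the response of the remaining variables to any reweighting of $\mathbf X_S$.

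**Lemma A.3** *Suppose that* (A3) *holds. Let $h$ be as in Theorem* 3.1, *let $|S|=k$, and put $h_S=\sum_{l\in S}h_l$. For every square-integrable probability density $w$ on $[0,1]^S$,*

$$h_0+\int wh_S\le(1-M^{-2})\sum_{j\notin S}\Gamma(-h_j)+\sqrt M\,\|w\|\,\|h\|_P.$$

*Proof* Let $R$ consist of $s-1$ indices outside $S$ with the largest values of $\Gamma(-h_j)$, and put $T=S\cup R$. With $P$ the law of $\mathbf X$, define a probability measure $Q$ by

$$\frac{dQ}{dP}(\mathbf x)=\frac{w(\mathbf x_S)}{f_T(\mathbf x_T)}.$$

Then $\|dQ/dP\|_P^2=\int w^2/f_T\le M\|w\|^2$, so

$$\mathsf E_Qh\le\sqrt M\,\|w\|\,\|h\|_P.\tag{8}$$

Under $Q$, the vector $\mathbf X_S$ has density $w$, and $X_j$ is uniform for $j\in R$.

Let $U$ be disjoint from $T$, with $|U|\le s$. Then $|T\cup U|\le k+2s-1\le q$. The density of $\mathbf X_U$ under $Q$ is

$$\int w(\mathbf x_S)\frac{f_{T\cup U}(\mathbf x_T,\mathbf x_U)}{f_T(\mathbf x_T)}\,d\mathbf x_T\in[M^{-2},M^2].$$

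Write it as $M^{-2}+(1-M^{-2})\nu_U$. Then $\nu_U$ is a probability density bounded by $(M^2-M^{-2})/(1-M^{-2})=B$. Its marginals are $\nu_j:=\nu_{\{j\}}$, $j\in U$. The difference $D(\nu_U)-\sum_{j\in U}D(\nu_j)$ is the Kullback–Leibler divergence of $\nu_U$ from the product of its marginals, and so is non-negative. Thus

$$\sum_{j\in U}D(\nu_j)\le D(\nu_U)\le\log B=s\rho.\tag{9}$$

For $j\notin T$, let $r_j=\max\{1,D(\nu_j)/\rho\}$. By (9), fewer than $s$ indices have $r_j>1$. Applying (9) to the set of these indices gives

$$\sum_{j\notin T}(r_j-1)\le s-1.$$

By convexity of $D$, the density $1+(\nu_j-1)/r_j$ belongs to $\mathcal V$. Since $\int h_j=0$, it follows that $-\int h_j\nu_j\le r_j\Gamma(-h_j)$. The choice of $R$ now yields

$$-\sum_{j\notin T}\int h_j\nu_j\le\sum_{j\notin T}\Gamma(-h_j)+(s-1)\max_{j\notin T}\Gamma(-h_j)\le\sum_{j\notin S}\Gamma(-h_j).$$

Finally,

$$\mathsf E_Qh=h_0+\int wh_S+(1-M^{-2})\sum_{j\notin T}\int h_j\nu_j.$$

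The last two displays and (8) prove the lemma. ∎

**Lemma A.4** *Suppose that* (A1), (A3) *and* (A4) *hold, and put $\zeta_n^2=N\log^3(n)\log(d)/n$. There is a constant $C_1=C_1(p,\sigma_0)$ such that, with probability tending to one, every $h=h_0+\sum_lh_l$ with $h_l\in\mathbb G$ satisfies*

$$\|h\|_P\le2\|h\|_n+C_1\sqrt M\,\zeta_n\sum_l\|h_l\|,\tag{10}$$

$$|\langle\varepsilon,h\rangle_n|\le\omega_n\|h\|_n+C_1\sqrt M\,\omega_n\sum_l\|h_l\|.\tag{11}$$

*Proof* For $g\in\mathbb G$ and a knot interval $I$, expansion in Legendre polynomials gives

$$\sup_Ig^2\le p^2N\int_Ig^2.\tag{12}$$

By Chernoff's bound, no knot interval contains more than $2Mn/N$ values of any one covariate, except with probability at most $dNe^{-Mn/(3N)}=o(1)$. On this event $\|h_l\|_n\le p\sqrt{2M}\,\|h_l\|$ for all $l$ and all $h_l\in\mathbb G$. Consequently,

$$|h_0|\le\|h\|_n+p\sqrt{2M}\sum_l\|h_l\|.\tag{13}$$

For (10), we use the following consequence of Theorem 1 of Srebro, Sridharan, and Tewari (2010), applied to the squared loss. Let $\mathcal H$ be a class of functions bounded by $b$. Let $\mathcal R_n$ be the supremum, over all $n$ points $\mathbf x_t$, of $\mathsf E\sup_{h\in\mathcal H}|n^{-1}\sum_t\delta_th(\mathbf x_t)|$, where the $\delta_t$ are independent random signs. Then, with probability at least $1-1/n$,

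$$\|h\|_P^2\le2\|h\|_n^2+C\Big(\mathcal R_n^2\log^3n+\frac{b^2\log n}n\Big)\quad\text{for all }h\in\mathcal H.$$

Take $\mathcal H=\{h_0+\sum_lh_l:h_l\in\mathbb G,\ |h_0|+\sum_l\|h_l\|\le1\}$. Let $\mathbf b(x)$ be the vector of values of an orthonormal basis of $\mathbb G$. By (12), its Euclidean length is at most $p\sqrt N$, so we may take $b=p\sqrt N$.

The supremum over $\mathcal H$ in $\mathcal R_n$ is the largest of $|n^{-1}\sum_t\delta_t|$ and the lengths of the $d$ vectors $n^{-1}\sum_t\delta_t\mathbf b(x_{tl})$. Each of these variables has mean at most $p\sqrt{N/n}$. By the bounded differences inequality, each is sub-Gaussian about its mean on the same scale. Hence $\mathcal R_n^2\le CN\log(d)/n$. By homogeneity,

$$\|h\|_P\le\sqrt2\,\|h\|_n+C\zeta_n\Big(|h_0|+\sum_l\|h_l\|\Big).$$

Since $\zeta_n\to0$, (10) follows from (13).

For (11), condition on a design for which the interval counts are bounded as above. If $\|h_l\|=1$, then $\langle\varepsilon,h_l\rangle_n$ is sub-Gaussian with variance proxy $2p^2\sigma_0^2M/n$. The unit sphere of $\mathbb G$ has a $1/2$-net with at most $5^{N+p}$ points. A union bound over the net and over $l$ shows that, with probability tending to one,

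$$|\langle\varepsilon,h_l\rangle_n|\le C\sqrt M\,\omega_n\|h_l\|\quad\text{for all }l\text{ and all }h_l\in\mathbb G.$$

Also $|n^{-1}\sum_t\varepsilon_t|\le\omega_n$ with probability tending to one, because $n\omega_n^2\to\infty$. Together with (13), this gives (11). ∎

### A.2. Proof of Theorem 3.1

Enlarging $S$ only strengthens (4), so let $|S|=k$. By Lemma A.1 and (A3), both sides of (4) and (5) are continuous in each $h_l\in\mathbb L$. We may therefore assume that the $h_l$ are step functions on a common finite partition. Choose $h_0$ so that $\|h\|_P=\sigma(h)$, and write $\Gamma_l=\Gamma(h_l)+\Gamma(-h_l)$.

Averaging a density over the cells preserves membership of $\mathcal V$, by Jensen's inequality, and does not change its integral against $h_l$. So $\Gamma(h_l)$ is attained at a step density $\nu_l\in\mathcal V$. Lemma A.2, with $H=k\rho$, gives a density $w$ on $[0,1]^S$ such that

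$$\int wh_S=\sum_{l\in S}\Gamma(h_l),\qquad\|w\|\le2Be^{18k\rho}.$$

Apply Lemma A.3 with this $w$. Repeat the construction for $-h$ and add the two inequalities, so that $h_0$ cancels. By (6), $4\sqrt MBe^{18k\rho}\le\Lambda^{95}$. Hence

$$\sum_{l\in S}\Gamma_l\le(1-M^{-2})\sum_{l\notin S}\Gamma_l+\Lambda^{95}\sigma(h).\tag{14}$$

Next we bound $\|h_S\|$. The components are orthogonal under Lebesgue measure, so $\|h_S\|^2=\sum_{l\in S}\|h_l\|^2$. Suppose that $h_S\ne0$. Its positive and negative parts $h_S^\pm$ have a common integral $\kappa$, with $0<\kappa\le\|h_S\|/2$. Apply Lemma A.3 to $h$ with $w=h_S^+/\kappa$, and to $-h$ with $w=h_S^-/\kappa$. Adding, and using $\|h_S^+\|+\|h_S^-\|\le\sqrt2\,\|h_S\|$, we obtain

$$\frac{\|h_S\|^2}\kappa\le\sum_{l\notin S}\Gamma_l+\frac{\sqrt{2M}\,\|h_S\|}\kappa\,\sigma(h).$$

Multiplying by $\kappa/\|h_S\|$ gives

$$\Big(\sum_{l\in S}\|h_l\|^2\Big)^{1/2}\le\frac12\sum_{l\notin S}\Gamma_l+\sqrt{2M}\,\sigma(h).\tag{15}$$

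This also holds when $h_S=0$.

By (2), the Cauchy–Schwarz inequality, (14) and (15),

$$\sum_{l\in S}\Omega(h_l)\le\Big(M^2-\frac12\Big)\sqrt k\sum_{l\notin S}\Gamma_l+\big(M^2\Lambda^{95}+\sqrt{2M}\big)\sqrt k\,\sigma(h).$$

Since $M^2\sqrt k\,\Gamma_l\le\Omega(h_l)$, this proves (4).

For (5), let $S$ index the $k$ largest values of $\|h_l\|$. Each remaining value is at most $k^{-1}\sum_l\|h_l\|$, so

$$\Big(\sum_{l\notin S}\|h_l\|^2\Big)^{1/2}\le\frac1{\sqrt k}\sum_l\|h_l\|.$$

Add this to (15) and use $\Gamma_l/2+k^{-1/2}\|h_l\|\le k^{-1/2}\Omega(h_l)$. ∎

### A.3. Proof of Theorem 3.2

We take $C_0=414$. By (A2) and de Boor (2001), there are $g_l^*\in\mathbb G$ with $\|m_l-g_l^*\|\le CN^{-p}$, and $g_l^*=0$ for $l\notin S_0$. Put $g^*=m_0+\sum_lg_l^*$ and $e=m-g^*$. By (A3) and orthogonality under Lebesgue measure,

$$\mathsf E\|e\|_n^2\le M\sum_{l\in S_0}\|m_l-g_l^*\|^2\le CMk\omega_n^2.\tag{16}$$

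Let $h_0=\hat m_0-m_0$, $h_l=\hat m_l-g_l^*$ and $h=h_0+\sum_lh_l$. Define

$$A_0=\sum_{l\in S_0}\Omega(h_l),\qquad A_1=\sum_{l\notin S_0}\Omega(h_l),\qquad A=A_0+A_1.$$

Comparing the values of (3) at the estimator and at $g^*$, and using the triangle inequality for $\Omega$, gives

$$\|h\|_n^2\le2\langle\varepsilon+e,h\rangle_n+\tau_n(A_0-A_1)+\omega_n^2.\tag{17}$$

Work on the event of Lemma A.4, and let $c_0\ge32C_1$. By (11),

$$2\langle\varepsilon+e,h\rangle_n\le2(\omega_n+\|e\|_n)\|h\|_n+\frac{\tau_nA}{16M^2}.\tag{18}$$

Multiply (4), with $S=S_0$, by $1+1/(4M^2)$ and rearrange. This gives

$$A_0-A_1\le-\frac A{4M^2}+2\Lambda^{100}\sqrt k\,\|h\|_P.$$

By (A4), $\Lambda^{103}\sqrt k\,\zeta_n\to0$. Hence (10) implies, for large $n$,

$$A_0-A_1\le-\frac{3A}{16M^2}+4\Lambda^{100}\sqrt k\,\|h\|_n.\tag{19}$$

Substituting (18) and (19) into (17) yields

$$\|h\|_n^2+\frac{\tau_nA}{8M^2}\le\Delta\|h\|_n+\omega_n^2,\qquad\Delta=2\omega_n+2\|e\|_n+4\Lambda^{100}\sqrt k\,\tau_n.$$

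As $\omega_n\le\Delta/2$, it follows that $\|h\|_n\le2\Delta$ and $A\le8M^2\Delta^2/\tau_n$. By (16),

$$\Delta=\mathcal O_P(\Lambda^{103}\sqrt k\,\omega_n),\qquad A=\mathcal O_P(\Lambda^{206}k\omega_n).$$

A second use of (10) gives $\sigma(h)\le4\Delta+A/\sqrt k$ for large $n$. By (5),

$$\Big(\sum_l\|h_l\|^2\Big)^{1/2}=\mathcal O_P(\Lambda^{207}\sqrt k\,\omega_n).$$

Since $\sum_l\|g_l^*-m_l\|^2\le Ck\omega_n^2$, the theorem follows. ∎

### A.4. Proof of Theorem 4.1

By Theorem 3.2, $\max_l\|\hat m_l-m_l\|^2\le a_n/4$ with probability tending to one. On this event,

$$\hat\lambda_l\le\frac{a_n}4\quad(l\notin S_0),\qquad a_n<\frac{\lambda_l}4\le\hat\lambda_l\le\frac{9\lambda_l}4\quad(l\in S_0).$$

So $\hat S=S_0$, and the significant variables are ranked first. Their cumulative ratios are at least $\lambda_{\min}/(9\lambda_+)>a_n/\lambda_+$. Every later ratio is at most $(a_n/4)/(\lambda_+/4)=a_n/\lambda_+$. ∎

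### A.5. Proof of Theorem 4.2

Let $X_1,\dots,X_k$ be independent and uniform, and put $\xi=m(\mathbf X)/k\in[-1/2,1/2]$. Let $I_-=[0,k^{-1/2}]$ and $I_+=[1-k^{-1/2},1]$. Given $X_1,\dots,X_k$, let the other $d'=d-k$ covariates be independent with density

$$1-|\xi|+\sqrt k\,\{\xi^+\mathbf 1_{I_+}(x)+\xi^-\mathbf 1_{I_-}(x)\}.$$

This density lies in $[1/2,\sqrt k]$, so (A3) holds with $q=2k$ and $M=k^k$.

For $l\le k<j$, define

$$U_l=\sqrt{12}\,\Big(X_l-\frac12\Big),\qquad W=\frac1{\sqrt k}\sum_{l\le k}U_l,\qquad U_j=\sqrt{12k}\,\{\mathbf 1_{I_+}(X_j)-\mathbf 1_{I_-}(X_j)\}.$$

Here $W=\sqrt{12k}\,\xi$ is $m(\mathbf X)$ scaled to unit variance. We replace $m(\mathbf X)$ by $W$, which affects only the constant $C_k$.

For $j>k$ one has $U_j=W+e_j$, where the $e_j$ are conditionally independent and centred given $X_1,\dots,X_k$. Their common variance $v>0$ satisfies, for large $k$,

$$1+v=\mathsf EU_j^2\le12k\big(2k^{-1/2}+\mathsf E|\xi|\big)\le28\sqrt k\le k/4.\tag{20}$$

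We claim that $\mathsf E(U_i\mid X_l)$ is a multiple of $U_l$ for all $i,l\le d$. For $l\le k$ this follows from independence and $\mathsf E(e_j\mid X_1,\dots,X_k)=0$. For $l>k$, the conditional law of the other covariates depends on $X_l$ only through the three-valued variable $U_l$. The conditional mean is odd in $U_l$, because the design is symmetric under $\mathbf x\mapsto\mathbf 1-\mathbf x$. This proves the claim.

Consequently, the additive projection of $W$ on any set of covariates is its linear projection on the corresponding $U_l$.

(i) The NIS criterion equals $1/(1+v)$ for an insignificant variable and $1/k$ for a significant one. The former is larger by (20).

(ii) Suppose that $i\ge0$ insignificant variables, and no others, have been entered. Adding another insignificant variable leaves residual variance

$$\{1+i/v+1/v\}^{-1}.$$

Adding a significant variable leaves

$$\{1+i/v+1/(k-1)\}^{-1}.$$

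The first is smaller because $v<k-1$.

(iii) A fit with residual $r$ is optimal if and only if, for every $l$, $\|\mathsf E(r\mid X_l)\|_P\le\tau$, with $\mathsf E(r\mid X_l)=\tau g_l/\|g_l\|_P$ whenever $g_l\ne0$. All minimisers have the same residual. It therefore suffices to find one minimiser at which the inequality is strict for all $l\le k$.

If $\tau\ge(1+v)^{-1/2}$, the zero fit has this property by (i). Otherwise take $g_l=0$ for $l\le k$ and $g_j=\alpha U_j$ for $j>k$, where

$$\alpha=\frac{1-\tau\sqrt{1+v}}{d'+v}\in(0,1/d').$$

For $j>k$, $\mathsf E(rU_j)=1-\alpha d'-\alpha v=\tau\sqrt{1+v}$, which gives the required equality. For $l\le k$, (20) gives

$$0\le\mathsf E(rU_l)=\frac{1-\alpha d'}{\sqrt k}=\frac{\tau\sqrt{1+v}+\alpha v}{\sqrt k}\le\frac\tau2+\frac{28}{d'}.$$

Since $d'\ge d/2$, this is less than $\tau$ whenever $\tau>112/d$.

(iv) Take $h=k^{-1/2}\big(W-\sum_{j>k}U_j/d'\big)$. Its components satisfy $\sum_{l\le k}\|h_l\|_P=1$ and $\sum_{l>k}\|h_l\|_P=\sqrt{(1+v)/k}\le1/2$. Moreover, $\|h\|_P^2=v/(kd')\le1/d$. ∎
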